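# Separable effects on fine time grids: the g-formula can converge to the wrong effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable effects on recurrent events are identified by a g-formula that takes some conditional laws from one trial arm and the rest from the other. The formula is written on a time grid, and one expects its discretization error to vanish as the grid is refined. We show that this can fail for continuously evolving covariates, even without unmeasured confounding and with positivity in continuous time. In a nonlinear model with arbitrary bounded, history-dependent hazards and drifts, we determine the form of every limit of the g-formula. The hazards are always correct, but effects on covariates are divided between the treatment components by a matrix that depends on how the covariates are measured. Adjusting for one covariate that integrates another transfers exactly three quarters of a drift effect to the wrong component. With $p$ such covariates, only a fraction $(p+1)^{-2}$ may remain. For smooth covariates, every ordering of the measurements and every deterministic visit schedule can be asymptotically biased. Finally, we prove that adding independent Gaussian noise to the covariates removes the bias throughout the model.

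## 1. Introduction

When a treatment changes the number of recurrent events, investigators often want to know through which mechanism. In the Systolic Blood Pressure Intervention Trial (SPRINT Research Group, 2015), intensive therapy increased the occurrence of acute kidney injury and also lowered mortality.

Janvin, Young, Ryalen and Stensrud (2022) proposed to study such findings with *separable effects*, building on Robins and Richardson (2011), Didelez (2019) and Stensrud et al. (2021). The treatment is split into components $A_Y$ and $A_D$, and the time-varying covariates into corresponding blocks $L_Y$ and $L_D$. Under dismissible component conditions, the mean event count under $(a_Y,a_D)$ equals a g-formula (Robins, 1986). This formula draws death and $L_D$ from arm $a_D$, and recurrences and $L_Y$ from arm $a_Y$.

Janvin et al. also pass to the limit of fine discretizations. They remark that the limit of their covariate weights depends on the type of covariate process, and they proceed with marked point processes. Physiological variables, however, move continuously, and some are smooth because they accumulate others. Serum creatinine, for example, reflects past renal filtration. What does the g-formula converge to for such covariates?

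Coarse grids are known to bias causal analyses (Zhang et al., 2011; Aalen et al., 2016; Adams et al., 2020). The work closest to our question is that of Sun and Crawford (2023). They prove that the bias of the g-formula for a treatment plan vanishes under refinement in a bivariate linear diffusion, and they ask about nonlinear and non-Markov systems. Ying (2022) and Ryalen et al. (2026) develop identification directly in continuous time, and Gui et al. (2026) study mediation for recurrent events with a fixed set of visits. We know of no earlier description of the limit when the conditional laws of two blocks of continuous covariates come from different arms.

In this work, we show that the limit is governed by a filtering problem. The effect of treatment on a source of variation is credited to whichever measurements first reveal that source. These need not be the variables on which treatment acts. We obtain four results.

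1. Every limit of the g-formula is described by a *share matrix* (Theorem 1).
2. The share matrix has closed forms, which show exactly when the limit is the counterfactual law in two classes of systems (Theorem 2).
3. For smooth covariates, reordering the measurements and rescheduling the visits may both fail to remove the bias (Theorem 3).
4. Adding independent noise to the covariates removes it (Theorem 4).

Some ingredients are familiar from other fields. That sampling mixes the innovations of a multivariate process is a theme of the literature on temporal aggregation (Sims, 1971; Marcet, 1991). The squared correlation $3/4$ between a Brownian increment and its integral arises in inference for hypoelliptic diffusions (Pokern et al., 2009). Our approximation lemmas are in the spirit of Coquet et al. (2001).

Sec. 2 describes the data, and Sec. 3 the estimand and the g-formula. Sec. 4 gives the limits and Sec. 5 the correction. Sec. 6 contains an example and Sec. 7 a discussion. All proofs are in the appendices.

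## 2. Factual data structure

Consider a trial with randomized treatment $A\in\{0,1\}$, follow-up $[0,T]$ and no loss to follow-up. Let $N^Y$ count recurrences, and let the time of death $T^D$ be the first jump of a counting process $N^D$. The outcome is $Y=N^Y_{T\wedge T^D}$. For convenience, all processes are continued after death. The continuation affects neither the law of $Y$ nor its g-formula.

### 2.1. Covariates

The covariate vector $L=(L_1,\dots,L_d)$ is partitioned into blocks $L_D$ and $L_Y$. It starts at a fixed value and satisfies

$$
L_j(t)=L_j(0)+\int_0^t f_j\big(L(s),N^Y_s\big)\,ds+U_j(t),\qquad
U_j(t)=\sigma_j\int_0^t\frac{(t-s)^{r_j}}{r_j!}\,dB_j(s).\tag{1}
$$

Here $\sigma_j\ge0$ and $r_j\in\{0,1,\dots\}$. The function $f(x,y)$ is $C^2$ in $x$. Its first two derivatives in $x$, and $f(0,y)$, are uniformly bounded.

When $\sigma_j>0$, we call $B_j$ the *source* of $L_j$. We write $B$ for the vector of the $m$ sources. A covariate with a source has Brownian roughness if $r_j=0$ and is smoother if $r_j\geq1$. A covariate without a source accumulates other variables.

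Under a reference law $R$, let $B$ be a standard Brownian motion and let $N^D,N^Y$ be unit Poisson processes, all independent. Let $(\mathcal F_t)$ be their augmented filtration. By (1), $U_j$ and hence $B_j$ can be recovered from the paths of $L$ and $N^Y$. Thus $\mathcal F_t$ is also the history of $(L,N^D,N^Y)$, and nothing is hidden in continuous time.

### 2.2. Treatment arms

Under the law $P^a$ of arm $a$, the process $B$ has drift $\theta^a$, and the counting processes have strictly positive intensities $\lambda^{D,a}$ and $\lambda^{Y,a}$. These are arbitrary bounded predictable processes. Formally, put

$$
M(t)=\big(B(t),\,N^D_t-t,\,N^Y_t-t\big),\qquad \varphi^a=\big(\theta^a,\,\lambda^{D,a}-1,\,\lambda^{Y,a}-1\big).
$$

Then $dP^a/dR=Z^a(T)$, where $Z^a=\mathcal E(\int\varphi^a\cdot dM)$ is the stochastic exponential. This density is positive and square integrable. The two arms are therefore mutually absolutely continuous, so positivity holds in continuous time and on every grid.

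### 2.3. Visits

A *design* has deterministic visit times $0=t_0<\dots<t_K=T$, with spacings $\Delta_k=t_k-t_{k-1}$. The data of visit $k\geq1$ are listed in *steps*. First comes $N^D_{t_k}$, then $N^Y_{t_k}$, and then $L(t_k)$ in groups, each group lying within one block.

The groups and their order are deterministic but may vary between visits. The *standard order*, used by Janvin et al., has two groups, with $L_D$ before $L_Y$.

Covariates are recorded exactly unless stated otherwise. A *perturbed* design records $L(t_k)+\tau\xi_k$, where $\tau>0$ is fixed and the $\xi_k$ are standard normal vectors independent of each other and of everything else.

Let $\mathcal G_i$ be the recorded history through step $i$, and let $t(i)$ be the time of that step. We consider sequences of designs, indexed by $n$, with $\max_k\Delta_k\to0$.

## 3. Counterfactual estimands

### 3.1. Separable effects

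Fix $(a_Y,a_D)$. A *share matrix* is a predictable process $\Lambda$ of symmetric $m\times m$ matrices with $0\le\Lambda_t\le I$. Let $P_\Lambda$ be the law, constructed as in Sec. 2.2, with intensities $\lambda^{D,a_D}$ and $\lambda^{Y,a_Y}$ and drift

$$
\Lambda\,\theta^{a_D}+(I-\Lambda)\,\theta^{a_Y}.\tag{2}
$$

We assume that $A_D$ acts directly only on death and on the sources of $L_D$, and $A_Y$ only on recurrences and on the sources of $L_Y$. This is the continuous-time form of the dismissible component conditions. An intervention replaces the corresponding local mechanisms, as in Sokol and Hansen (2014).

The counterfactual law is therefore $P_\Pi$, where $\Pi$ is the coordinate projection onto the sources of $L_D$. Separable effects are contrasts of

$$
E[Y^{a_Y,a_D}]=E_{P_\Pi}[Y].
$$

For $a_Y\ne a_D$, we have $P_\Lambda=P_\Pi$ if and only if $(\Lambda-\Pi)(\theta^1-\theta^0)=0$, $dt\otimes dR$-almost everywhere.

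### 3.2. The g-formula

Call a step a *D-step* if it records $N^D$ or a part of $L_D$. Put $a(i)=a_D$ at D-steps and $a(i)=a_Y$ otherwise. The g-formula draws each step from its conditional law given $\mathcal G_{i-1}$ in arm $a(i)$.

For a process $X$, write $\hat X_i=E_R[X(T)\mid\mathcal G_i]$ and $\delta\hat X_i=\hat X_i-\hat X_{i-1}$. By Bayes' rule, the g-formula is the law of the recorded data under

$$
dQ_n=W_n\,dR,\qquad W_n=\prod_i\frac{\hat Z_i^{a(i)}}{\hat Z_{i-1}^{a(i)}}.\tag{3}
$$

Let $\mu_n$ be the $Q_n$-mean of the event count at the last visit reached alive. In the standard order, $\mu_n$ is the identifying functional of Janvin et al. It uses the true conditional laws given the entire recorded history, so no model is misspecified.

We write $Q_n\to P$ if $\mu_n\to E_P[Y]$ and $E_{Q_n}[F]\to E_P[F]$ for every bounded $\mathcal F_T$-measurable $F$.

## 4. The limit of fine discretizations

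### 4.1. The form of the limit

The information about the sources that arrives at D-steps is measured by

$$
\Gamma_n(t)=\sum_{\text{D-steps } i:\ t(i)\le t}E_R\big[\delta\hat B_i\,\delta\hat B_i^{\top}\mid\mathcal G_{i-1}\big].\tag{4}
$$

This quantity involves neither the hazards nor the treatment effects.

**Theorem 1.** *Consider a sequence of exact or perturbed designs.*

*(a) Every subsequence has a further subsequence along which $Q_n\to P_\Lambda$ for some share matrix $\Lambda$.*

*(b) If $\Lambda$ is a share matrix and $\Gamma_n(t)\to\int_0^t\Lambda_s\,ds$ in $R$-probability for every $t$, then $Q_n\to P_\Lambda$.*

*(c) If $L_Y$ or $L_D$ is empty, then $Q_n\to P_\Pi$.*

Thus both hazards, as functions of the history, always come from the correct arm. Any asymptotic bias enters through the covariate dynamics. Within model (1), part (c) covers the partition $L_Y=\emptyset$ that Janvin et al. used for SPRINT.

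### 4.2. Covariates that accumulate other covariates

Suppose that all $r_j=0$, so that $dL=f(L,N^Y)\,dt+G\,dB$ for a constant $d\times m$ matrix $G$. Let $S$ index the covariates in $L_D$ that have no source. Put $J=(\nabla_xf_S)G$, and split its columns as $(J_D,J_Y)$ according to the block of each source.

**Theorem 2.** *Suppose that all $r_j=0$. Use exact measurements in the standard order, on any sequence of grids.*

*(a) Suppose that $J(L(t),N^Y_{t-})$ has full row rank almost everywhere. Then $Q_n\to P_\Lambda$, where*

$$
\Lambda=\begin{pmatrix}I&0\\0&3J_Y^\top\big(4J_YJ_Y^\top+J_DJ_D^\top\big)^{-1}J_Y\end{pmatrix}.\tag{5}
$$

*If $S$ is empty, this is read as $\Lambda=\Pi$. For $a_Y\neq a_D$, the limit is $P_\Pi$ if and only if $J(I-\Pi)(\theta^1-\theta^0)=0$ almost everywhere.*

*(b) Suppose instead that $f(x,y)=Fx+g(y)$, with no rank condition. For $j\ge0$, define*

$$
E_j=\big\{(c^\top F^jG)^\top:\ c\text{ is supported on }L_D,\ \ c^\top F^iG=0\text{ for }i<j\big\}.
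$$

*Let $V\subset L^2([0,1];\mathbb R^m)$ be the span of the functions $u\mapsto u^je$ with $j\geq0$ and $e\in E_j$. Then $Q_n\to P_\Lambda$, where $v^\top\Lambda v$ is the squared norm of the projection of the constant function $v$ onto $V$. For $a_Y\neq a_D$, the limit is $P_\Pi$ if and only if $(I-\Pi)(\theta^1-\theta^0)$ is almost everywhere orthogonal to every $E_j$. If $m=1$, then*

$$
1-\Lambda=\prod_{j:\,E_j\ne\{0\}}\Big(\frac j{j+1}\Big)^2.\tag{6}
$$

When $J_D=0$, the lower block of (5) is $3/4$ times the orthogonal projection onto the row space of $J_Y$. In these directions, three quarters of the effect of $A_Y$ on the drift is attributed to $A_D$. The fraction does not depend on the shape or the strength of the coupling.

Further adjustment can increase the error. Let $L_Y=B$ be scalar, and let $L_D$ consist of $p$ covariates with $dL_j=(L_Y-\alpha_jL_j)\,dt$ and distinct $\alpha_j$. Then $c^\top G=0$, and $c^\top F^iG=\sum_jc_j(-\alpha_j)^{i-1}$ for $i\ge1$. By Vandermonde's determinant, $E_i\ne\{0\}$ exactly for $i=1,\dots,p$. Hence (6) leaves $A_Y$ with only the fraction $(p+1)^{-2}$ of its effect on the drift.

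### 4.3. Smooth covariates

In the last example, each covariate in $L_D$ is listed before its cause. One might hope to remove the bias by listing causes first. To see that this can fail, consider

$$
L_D=L_1,\quad L_1(t)=\int_0^tB_1(s)\,ds,\qquad
L_Y=L_2,\quad L_2(t)=\int_0^tL_1(s)\,ds+\sigma\int_0^t\frac{(t-s)^3}{6}\,dB_2(s).\tag{7}
$$

The standard order is now the causal order, and the correct share is $\Pi_{11}=1$.

**Theorem 3.** *In system (7) with exact measurements, every subsequential limit of $Q_n$ is $P_\Lambda$ for a deterministic $\Lambda$.*

*(a) For equally spaced visits and every $\sigma\ge0$,*

$$
\Lambda_{11}=\frac{64+5\sqrt2}{84}\approx0.846\ \text{ if $L_1$ is listed first},\qquad
\Lambda_{11}=\frac{224-15\sqrt2}{564}\approx0.360\ \text{ if $L_2$ is listed first}.
$$

*(b) If $\sigma=0$, then $\Lambda_{11}\le31/36$ almost everywhere, whatever the visit times and the orders within visits.*

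*(c) If $\sigma=0$, there is a nested sequence of grids along which, in the standard order, both $31/36$ and $(64+5\sqrt2)/84$ occur as limiting shares.*

When $\sigma>0$, each covariate has its own source, on which its own treatment component may act. In general, $L_2$ can then be neither discarded as redundant nor moved to the other block.

## 5. Identification from perturbed covariates

The bias arises because tiny fluctuations of a smooth covariate reveal the sources of other covariates. Noise hides these fluctuations, while dense visits still recover the paths.

**Theorem 4.** *In every model of Sec. 2, use equally spaced visits and perturbed covariates, with any fixed $\tau>0$. Then $Q_n\to P_\Pi$ for every ordering of the covariate groups. In particular,*

$$
\mu_n\longrightarrow E[Y^{a_Y,a_D}].
$$

The analyst can add the noise after the data have been collected. The procedure uses the partition into $L_D$ and $L_Y$, but it needs no knowledge of $f$, the $\sigma_j$ or the $r_j$.

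## 6. Example: an effect of an inert component

Let $L_Y=B$ be a marker of renal stress, and let $L_D(t)=\int_0^tL_Y(s)\,ds$ be the accumulated load. Take $\theta^a=a\gamma$ with $\gamma>0$, and let the hazards be the same in both arms. Then $A_D$ has no effect on anything.

**The covariate dynamics.** First let both hazards equal one. Over an interval of length $\Delta$, the new information in $L_D$ is

$$
X=L_D(t_k)-L_D(t_{k-1})-\Delta\, L_Y(t_{k-1}),
$$

which is $N(a\gamma\Delta^2/2,\ \Delta^3/3)$ in arm $a$. In arm $a_Y$, the increment of $L_Y$ has conditional mean

$$
a_Y\gamma\Delta+\frac3{2\Delta}\Big(X-\frac{a_Y\gamma\Delta^2}2\Big).
$$

The g-formula draws $X$ from arm $a_D$, and so produces the mean increment $\gamma\Delta\,(a_Y/4+3a_D/4)$.

This holds exactly on every grid, so comparing results across grids would give no warning. The dismissible component condition for $L_D$ fails by only $\gamma\sqrt{3\Delta}/2$ standard deviations at each visit, but these failures accumulate.

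**The weights.** For $(a_Y,a_D)=(1,0)$ and unit hazards, $W_n$ is the product of the $L_Y$ density ratios, and $\log W_n$ is normal with variance $\gamma^2T/4$ under $R$. A limit of $W_n$ in probability would have to be $dP_\Lambda/dR$ with $\Lambda=3/4$, whose logarithm has variance $\gamma^2T/16$. Hence the covariate weights have no limit in probability.

**The event count.** Now let $\lambda^{Y,a}=\Phi(L_Y)$, where $\Phi$ is the normal distribution function. When $B$ has constant drift $c$, the mean count is

$$
\nu(c)=\int_0^Te^{-t}\,\Phi\big(ct/\sqrt{1+t}\big)\,dt .
$$

By Theorem 2, the reported effect of $A_D$ at $a_Y=1$ tends to $\nu(\gamma)-\nu(\gamma/4)>0$. As $\gamma\to0$, its ratio to the total effect tends to $3/4$. The true effect is zero, and the perturbed g-formula converges to zero.

The same construction applies to (7), with $\theta_1^a=a\gamma$, $\theta_2^a=0$ and $\lambda^{Y,a}=\Phi(L_1)$. There $A_Y$ is inert, and the mean count is strictly increasing in the drift of $B_1$. For $\sigma=0$, Theorem 3(b) keeps the limiting reported effect of $A_Y$ bounded away from zero over all exact designs. Theorem 3(c) shows that it need not converge along nested grids.

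## 7. Discussion

When two blocks of continuous covariates are assigned to different treatment components, dismissibility in continuous time does not justify the g-formula on a fine grid. The relative smoothness of the covariates also matters, and a causal graph does not record it.

The phenomenon does not require perfect smoothness at the visit spacings actually used. If $L_D$ in Sec. 6 has its own Brownian source with coefficient $\sigma$, the same regression gives the misattributed fraction $3\Delta^2/(4\Delta^2+12\sigma^2)$. This is close to $3/4$ whenever $\Delta\gg\sigma$.

Our results concern population functionals. Perturbation makes the relevant conditional laws depend on a long history, and we have not studied their estimation or the choice of $\tau$. Nor do we cover treatments that change $\sigma_j$, which make the arms singular in continuous time.

## Appendix A. Proof of Theorem 1

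Throughout the appendices, expectations are under $R$ unless indicated, and $C$ denotes constants independent of $n$.

Let $\mathcal G(t)$ and $\hat X(t)$ be the values of $\mathcal G_i$ and $\hat X_i$ after the last visit at or before $t$. For $(\mathcal G_i)$-martingales, put

$$
\langle X,X'\rangle(t)=\sum_{t(i)\le t}E[\delta X_i\,\delta X_i'\mid\mathcal G_{i-1}],
$$

with matrix values for vector martingales. A *simple* process has the form $h=\sum_l\eta_l1_{(u_l,u_{l+1}]}$, a finite sum with bounded $\mathcal F_{u_l}$-measurable $\eta_l$. We write $\hat h\cdot\hat M$ for the martingale with increments $E[\eta_l\mid\mathcal G(u_l)]\cdot\delta\hat M_i$ when $t(i)\in(u_l,u_{l+1}]$.

We use the representation theorem for the Brownian–Poisson filtration: every square-integrable $(\mathcal F_t)$-martingale has the form $X(0)+\int H\cdot dM$, and $\operatorname{Var}X(T)=E\int_0^T|H|^2dt$.

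### A.1. Approximation of martingales

**Lemma 1.** *If $X\in L^p(\mathcal F_t)$ and $1\le p<\infty$, then $E[X\mid\mathcal G(t)]\to X$ in $L^p$.*

*Proof.* For $s\le t$, the variables $L(s)$, $N^D_s$ and $N^Y_s$ are limits in probability of $\mathcal G(t)$-measurable variables. One can use the last visit before $s$ or, for perturbed covariates, an average over a slowly shrinking window before $s$.

The class of such limits is closed under continuous functions and under convergence in probability. It therefore contains every $\mathcal F_t$-measurable variable. Truncation and the contraction property of conditional expectation give the claim. ∎

For an $(\mathcal F_t)$-martingale $X$ in $L^p$, it follows that $\hat X(t)=E[X(t)\mid\mathcal G(t)]\to X(t)$ in $L^p$.

The new event counts at a visit are independent of each other, of $B$ and of the earlier data. Hence $\hat B$ does not move at event steps. Each event coordinate of $\hat M$ moves only at its own step, with conditional variance $\Delta_k$.

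**Lemma 2.** *Let $X$ and $X'$ be square-integrable martingales with integrands $H$ and $H'$. For simple $h$,*

$$
E\langle\hat X-\hat h\cdot\hat M\rangle(T)\to E\int_0^T|H-h|^2dt.\tag{8}
$$

*Moreover, $\langle\hat X,\hat X'\rangle(t)\to\int_0^tH\cdot H'\,ds$ in $L^1$.*

*Proof.* Lemma 1 gives $(\hat h\cdot\hat M)(T)\to\int_0^Th\cdot dM$ in $L^2$, and (8) follows.

We next show that $\langle\hat M\rangle(t)\to tI$ in $L^1$. By the preceding remark and polarization, it suffices to treat $\beta=c^\top B$ with $|c|=1$. Divide $[0,t]$ into periods $(u,v]$ of length $b$, and put $A_u=\langle\hat\beta\rangle(v)-\langle\hat\beta\rangle(u)$. By Lemma 1,

$$
E[A_u\mid\mathcal G(u)]=E[(\hat\beta(v)-\hat\beta(u))^2\mid\mathcal G(u)]\to b\quad\text{in }L^1.
$$

The conditional square function inequality (Burkholder, 1973) gives

$$
EA_u^2\le CE(\hat\beta(v)-\hat\beta(u))^4\to3Cb^2.
$$

The variables $A_u-E[A_u\mid\mathcal G(u)]$ are orthogonal. Thus $\limsup_nE|\langle\hat\beta\rangle(t)-t|\le C\sqrt b$, and we let $b\to0$.

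The last assertion now holds with $\hat h\cdot\hat M$ and $\hat h'\cdot\hat M$ in place of $\hat X$ and $\hat X'$. The general case follows from (8), the Cauchy–Schwarz inequality and the density of simple processes. ∎

**Lemma 3.** *Let $\delta\zeta^a_i=\delta\hat Z^a_i/\hat Z^a_{i-1}$ and $X^a=\int\varphi^a\cdot dM$. Then $\langle\zeta^a-\hat X^a\rangle(T)\to0$ in probability.*

*Proof.* We omit $a$. Optional stopping gives $P(\min_i\hat Z_i<\epsilon)\le\epsilon$. Since $Z(T)>0$, the variables $1/\min_i\hat Z_i$ are also bounded in $R$-probability. It therefore suffices to prove that

$$
\sum_iE[(\delta\hat Z_i-\hat Z_{i-1}\delta\hat X_i)^2\mid\mathcal G_{i-1}]\to0\quad\text{in probability}.\tag{9}
$$

Divide $[0,T]$ into periods $(u,v]$ of length $b$, and replace $\hat Z_{i-1}$ by $\hat Z(u)$ within each period. The integrand of $Z$ is $Z_-\varphi$. By Lemma 2, the modified sum tends in probability to

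$$
\sum_u\int_u^v(Z(s)-Z(u))^2|\varphi_s|^2ds,
$$

which vanishes as $b\to0$.

The sum in (9) is at most twice the modified sum plus twice

$$
\max_u\big\{\langle\hat X\rangle(v)-\langle\hat X\rangle(u)\big\}\cdot\sum_u\max_{t(i)\in(u,v]}(\hat Z_{i-1}-\hat Z(u))^2.
$$

The first factor converges in probability to a limit that is at most $Cb$. The second has mean at most $4EZ(T)^2$, by Doob's inequality. Letting $b\to0$ proves (9). ∎

### A.2. Localization of the weights

Put $\delta\zeta_i=\delta\zeta_i^{a(i)}$, so that $W_n=\prod_i(1+\delta\zeta_i)$. We have $\langle\zeta\rangle\le\langle\zeta^0\rangle+\langle\zeta^1\rangle$. By Lemmas 2 and 3, there is a constant $C_0$ such that, with probability tending to one,

$$
\langle\zeta\rangle(T)+\operatorname{tr}\langle\hat M\rangle(T)\le C_0.
$$

Let $\kappa$ be the last step through which this bound holds. It is a stopping time because the brackets are predictable. Define $\tilde W_n=\prod_{i\le\kappa}(1+\delta\zeta_i)$.

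The product $\prod_{l\le i}(1+\delta\zeta_l)^2/(1+\delta\langle\zeta\rangle_l)$ is a martingale, so $E\tilde W_n^2\le e^{C_0}$. Let $\Omega_n$ be the event that $\kappa$ precedes the last step. Optional stopping gives

$$
E|W_n-\tilde W_n|\le2E[\tilde W_n1_{\Omega_n}]\to0.\tag{10}
$$

Thus $(W_n)$ is uniformly integrable. Pass to a subsequence along which $E[\tilde W_n\mid\mathcal F_T]$ converges weakly in $L^2$ to some $W\ge0$ with $EW=1$.

### A.3. Construction of the share matrix

For simple $h$ and $g$, define

$$
\ell_n(h,g)=E\Big[\tilde W_n\sum_{\text{D-steps }i\le\kappa}h_{t(i)}^\top\,\delta\langle\hat M\rangle_i\,g_{t(i)}\Big].
$$

Define $\bar\ell_n$ in the same way, with all steps $i\le\kappa$. The sums are uniformly bounded, so Lemma 2 gives

$$
\bar\ell_n(h,g)\to(h,g)_W:=E\Big[W\int_0^Th\cdot g\,dt\Big].
$$

Let $\mathcal H$ be the separable Hilbert space of predictable processes with this inner product. Simple processes are dense in it, and $0\le\ell_n\le\bar\ell_n$ as quadratic forms. A diagonal argument gives a further subsequence and a self-adjoint operator $0\le\mathsf A\le I$ on $\mathcal H$ such that $\ell_n(h,g)\to(h,\mathsf Ag)_W$ for all simple $h,g$.

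For scalar simple $c$, we have $\ell_n(ch,g)=\ell_n(h,cg)$, and hence $\mathsf A(cg)=c\,\mathsf Ag$. So $\mathsf A$ is multiplication by the predictable matrix whose columns are the images of the constant basis vectors. This matrix is symmetric and lies between $0$ and $I$. By the description of the event steps, it equals $\operatorname{diag}(\Lambda,1,0)$ for a share matrix $\Lambda$.

Under the hypothesis of part (b), the limit of $\ell_n$ can be read directly from (4), and we may take the given $\Lambda$.

### A.4. Identification of the limit

For simple $h$, orthogonality of martingale increments gives

$$
E[\tilde W_n\,(\hat h\cdot\hat M)(T)]=E\big[\tilde W_n\,\langle\zeta,\hat h\cdot\hat M\rangle_\kappa\big].\tag{11}
$$

The left side tends to $E[W\int_0^Th\cdot dM]$.

Choose uniformly bounded simple processes $g^a$ that approximate $\varphi^a$ in $L^2(dt\otimes dR)$. On the right side of (11), replace $\delta\zeta_i$ by $\delta(\hat g^{a(i)}\cdot\hat M)_i$. The stopped brackets are bounded. By Cauchy–Schwarz, Lemma 3 and (8), the limit superior of the resulting error is at most

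$$
C\Big(\sum_aE\int_0^T|\varphi^a-g^a|^2dt\Big)^{1/2}.
$$

By Lemma 1, the right side after replacement equals $\ell_n(h,g^{a_D})+(\bar\ell_n-\ell_n)(h,g^{a_Y})+o(1)$. Let $n\to\infty$ and then $g^a\to\varphi^a$. We obtain

$$
E\Big[W\int_0^Th\cdot dM\Big]=E\Big[W\int_0^Th\cdot\psi\,dt\Big],\qquad\psi=\mathsf A\varphi^{a_D}+(I-\mathsf A)\varphi^{a_Y}.
$$

Thus the martingale $W(t)=E[W\mid\mathcal F_t]$ has integrand $W(t-)\psi_t$. It follows that $W=\mathcal E(\int\psi\cdot dM)(T)=dP_\Lambda/dR$. Together with (10), this proves convergence for bounded $F$.

It remains to treat the mean count. The recorded count differs from $Y$ with $R$-probability tending to zero. By uniform integrability of $W_n$, the same is true under $Q_n$.

In either arm, given the past at $t_{k-1}$, the increment of $N^Y$ has second moment at most $C\Delta_k$. The probability that $N^D$ does not jump is at least $e^{-C\Delta_k}$. Under $Q_n$, each increment of the recorded count therefore has first and second conditional moments at most $C\Delta_k$. So the recorded count has a bounded second moment, and $\mu_n\to E_{P_\Lambda}[Y]$.

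This proves (a) and (b). In case (c), $\Gamma_n$ is either $\langle\hat B\rangle$ or $0$, and we apply Lemma 2 and (b). ∎

## Appendix B. Proof of Theorem 2

### B.1. Reduction to one interval

Put $b_k=B(t_k)-B(t_{k-1})$. By the Markov property under $R$, $E[b_k\mid\mathcal G(t_k)]$ is unchanged if we also condition on $\mathcal F_{t_{k-1}}$. The errors $b_k-E[b_k\mid\mathcal G(t_k)]$ are therefore orthogonal.

Each error has $L^2$ norm $O(\Delta_k)$, because the increment of $L_j/\sigma_j$ approximates that of $B_j$ to this order. Hence $\sum_kE[b_k\mid\mathcal G(t_k)]\to B(T)$ in $L^2$. Using this sum in place of $B(T)$ changes (4) by $o(1)$ in $L^1$.

Intervals containing a recurrence contribute $O(\sum_k\Delta_k^2)$ in mean. Consequently,

$$
\Gamma_n(t)=\sum_{t_k\le t}\Delta_k\,\Lambda_{\Delta_k}\big(L(t_{k-1}),N^Y_{t_{k-1}}\big)+o_{L^1}(1).
$$

Here $\Lambda_\Delta(x,y)=\Delta^{-1}\operatorname{Cov}(E[B(\Delta)\mid L_D(\Delta)])$ is computed for the equation started at $x$ with the count frozen at $y$. Since $0\le\Lambda_\Delta\le I$, dominated convergence and Theorem 1(b) reduce the proof to finding $\lim\Lambda_\Delta(x_\Delta,y)$ as $\Delta\to0$ and $x_\Delta\to x$.

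### B.2. Part (a)

Put $\varepsilon=\sqrt\Delta$, $B(\Delta s)=\varepsilon\beta(s)$ and $L(\Delta s)=x_\Delta+\varepsilon\ell(s)$. Then

$$
\ell(s)=G\beta(s)+\varepsilon\int_0^sf(x_\Delta+\varepsilon\ell(u),y)\,du.
$$

Define

$$
\mathsf T_\varepsilon(\beta)=\Big(\big(\ell_j(1)/\sigma_j\big)_{\sigma_j>0},\ \ \varepsilon^{-1}\!\int_0^1\{f_S(x_\Delta+\varepsilon\ell(s),y)-f_S(x_\Delta,y)\}\,ds\Big).
$$

Observing $L_D(\Delta)$ is equivalent to observing the coordinates of $\mathsf T_\varepsilon$ that belong to $L_D$. By Gronwall's inequality, $\mathsf T_\varepsilon$ and its derivative converge, uniformly on bounded sets of continuous paths, to those of

$$
\mathsf T_0(\beta)=\Big(\beta(1),\ J\int_0^1\beta(s)\,ds\Big).
$$

The rank condition makes this linear map surjective.

We claim that the law of $\mathsf T_\varepsilon(\beta)$ converges in total variation. Gaussian regression gives $\beta=\mathsf Hz+\beta^\perp$, where $\mathsf H$ is linear, $z=\mathsf T_0\beta$ is nondegenerate normal, and $\beta^\perp$ is independent of $z$. For fixed $\beta^\perp$, the map $z\mapsto\mathsf T_\varepsilon(\mathsf Hz+\beta^\perp)$ tends to the identity in $C^1$ on each ball, and so is eventually injective there. Change of variables and Scheffé's lemma give conditional convergence in total variation. Integrating over $\beta^\perp$ proves the claim.

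The first block of $\mathsf T_\varepsilon$ tends to $\beta(1)$ in $L^2$. For a bounded target, the minimal mean squared prediction error is continuous in total variation. By truncation, the same holds for targets with uniformly integrable squares. Therefore

$$
\Lambda_\Delta(x_\Delta,y)\to\operatorname{Cov}\Big(E\Big[\beta(1)\,\Big|\,\beta_D(1),\ J\!\int_0^1\beta\Big]\Big).
$$

The vector $J\int_0^1\beta-J_D\beta_D(1)/2$ is independent of $\beta_D(1)$. Its covariance is $J_YJ_Y^\top/3+J_DJ_D^\top/12$, and its covariance with $\beta_Y(1)$ is $J_Y/2$. Gaussian regression gives (5). The lower block of (5) has the same kernel as $J_Y$, which gives the criterion.

### B.3. Part (b)

Rescale time by $s=\Delta(1-u)$. Up to constants, $c^\top L(\Delta)$ is the Wiener integral of $u\mapsto(c^\top e^{\Delta uF}G)^\top$. Thus $v^\top\Lambda_\Delta v$ is the squared norm of the projection of $v$ onto the span $V_\Delta$ of these functions, as $c$ ranges over vectors supported on $L_D$.

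Let $C_j$ be the space of such $c$ with $c^\top F^iG=0$ for $i<j$. Vectors in $C_d$ give the zero function, by the Cayley–Hamilton theorem. For each $j<d$, choose a basis of a complement of $C_{j+1}$ in $C_j$. For these basis vectors,

$$
j!\,\Delta^{-j}c^\top e^{\Delta uF}G\to u^jc^\top F^jG.
$$

The limits form a basis of $V$, so the projections onto $V_\Delta$ converge to the projection onto $V$.

The space $E_0$ is the range of $\Pi$, so $\Lambda\Pi=\Pi$ and $\Lambda-\Pi=\Lambda(I-\Pi)$. Also, $\Lambda v=0$ exactly when $v$ is orthogonal to every $E_j$. This gives the criterion.

Finally, (6) is Müntz's distance formula (Borwein and Erdélyi, 1995): in $L^2[0,1]$, the distance from $1$ to the span of finitely many distinct powers $u^j$ is $\prod_j j/(j+1)$. ∎

## Appendix C. Proof of Theorem 3

Under $R$, the covariates and sources in (7) are jointly Gaussian and independent of the events. Hence $\Gamma_n$ is deterministic. Its increments are dominated by those of $\langle\hat B\rangle$, which tends to $tI$. By Helly's theorem, every subsequence has a further subsequence with $\Gamma_n\to\int\Lambda\,dt$ for a deterministic share matrix. Theorem 1(b) then applies.

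The contribution of a step at visit $k$ to the bracket of $\hat B_1$ is the reduction in the conditional variance of $B_1(t_k)$ at that step.

### C.1. The variance recursion

Let $\sigma=0$. At visit $k$, put $u=(t_k-s)/\Delta_k$ and

$$
O_j=B_1(t_{k-1})+\int_{t_{k-1}}^{t_k}u^j\,dB_1(s),\qquad j=0,1,2.
$$

Then $O_0=B_1(t_k)$, and

$$
O_1=\frac{L_1(t_k)-L_1(t_{k-1})}{\Delta_k},\qquad O_2=\frac2{\Delta_k^2}\Big\{\int_{t_{k-1}}^{t_k}L_1(s)\,ds-\Delta_kL_1(t_{k-1})\Big\}.\tag{12}
$$

Thus recording $L_j(t_k)$ reveals $O_j$.

Write $\operatorname{Var}(B_1(t_{k-1})\mid\mathcal G(t_{k-1}))=p\Delta_k$. Given the past, the covariance of $O_i$ and $O_j$ is $\Delta_k\{p+1/(i+j+1)\}$. Ratios of Gram determinants give the variance of $O_0$, in units of $\Delta_k$, after observing $O_1$, $O_2$ or both:

$$
e_1(p)=\frac{1+4p}{4(1+3p)},\qquad e_2(p)=\frac{4(1+6p)}{9(1+5p)},\qquad e_{12}(p)=\frac{1+9p}{9(1+8p)}.
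$$

*Part (a) for $\sigma=0$.* On an equally spaced grid, $p$ evolves by the contraction $e_{12}$, whose fixed point is $p_*=\sqrt2/12$. The share of $L_1$ is $1+p_*-e_1(p_*)$ if it is listed first, and $e_2(p_*)-p_*$ if it is listed second. These are the stated constants.

*Part (b).* If $L_2$ is listed second, it receives $\Delta_k\{e_1(p)-e_{12}(p)\}$. The difference in braces is increasing in $p$ and equals $5/36$ at zero. If $L_2$ is listed first, it receives $\Delta_k\{1+p-e_2(p)\}\ge7\Delta_k/15$. So $L_2$ receives at least $5\Delta_k/36$ at every visit. The total over any time interval tends to its length, which proves (b).

*Part (c).* Start from the grid with spacing $T2^{-q}$, and add a visit $T4^{-q}$ after each point other than $T$. After a short interval, the conditional variance is at most $T4^{-q}/8$. Hence $p\to0$ uniformly on the long intervals, where $L_2$ receives the limiting share $5/36$. Its total on the short intervals tends to zero because $e_1\le1/3$. These grids therefore give $\Lambda_{11}=31/36$.

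Each such grid contains the grid with spacing $T2^{-q}$ and is contained in the grid with spacing $T4^{-q}$. Alternating between the two types gives the nested sequence.

### C.2. Part (a) for $\sigma>0$

We show that the conditional variances of $B_1(t_k)$, divided by the spacing $\Delta$, have the same limits as for $\sigma=0$. The convergence is uniform outside an initial period whose length tends to zero.

Revealing $B_2$ reduces the problem to $\sigma=0$, which gives the lower bound.

For the upper bound, fix an integer $q$. Estimate $B_1(t_{k-q})$ by the variable $O_1$ of that visit, which has error variance $\Delta/3$. Then apply the best linear updates based on (12), up to the step under consideration. The error variances obey the recursion of C.1. Their normalized values are therefore within $\epsilon_q$ of the limits found there, where $\epsilon_q\to0$ as $q\to\infty$. The coefficients of this estimator, as a combination of the variables (12), do not depend on $\Delta$.

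The integrals of $L_1$ in (12) are no longer observed. It suffices to estimate them with $L^2$ error $o(\Delta^{5/2})$, since this changes the estimator by $o(\sqrt\Delta)$. We observe

$$
L_2(t_l)-L_2(t_{l-1})-\frac\Delta2\{L_1(t_{l-1})+L_1(t_l)\}
=U_2(t_l)-U_2(t_{l-1})+\frac{\Delta^2}2\int_{t_{l-1}}^{t_l}(u^2-u)\,dB_1,
$$

where $u=(t_l-s)/\Delta$. The last terms are independent and centered, with standard deviation $O(\Delta^{5/2})$. Since $U_2'''=\sigma B_2$, the increments of $U_2$ over a window of $w+1$ intervals are affine in $l$ up to an $L^2$ error $O(w^2\Delta^3)$.

Fit a least squares line to these observations for $l=k-w,\dots,k-1$, with $w=\lceil\Delta^{-1/8}\rceil$. For $k-q<l\le k$, the fitted value has weights $O(1/w)$. It therefore estimates the increment of $U_2$ with error

$$
O(w^2\Delta^3+w^{-1/2}\Delta^{5/2})=o(\Delta^{5/2}).
$$

Subtracting it from the increment of $L_2$ gives the required estimate. Let $\Delta\to0$ and then $q\to\infty$. The first $w$ visits contribute at most $w\Delta\to0$. ∎

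## Appendix D. Proof of Theorem 4

Splitting a group into single covariates leaves (3) unchanged, so we record one covariate per step. Write $\tilde L_k=L(t_k)+\tau\xi_k$ and $y_k=N^Y_{t_k}$. For $k\le0$, set $\tilde L_k=L(0)$ and $\xi_k=0$.

We first compare the data with an experiment in which the covariates do not interact. We then show that this comparison determines the share matrix.

### D.1. Removing the interactions

By (1), $L$ has bounded fourth moments and $\|L(t)-L(s)\|_4\le C|t-s|^{1/2}$. Let $\bar L_k$ be the average of the $\lceil\Delta^{-1/2}\rceil$ values preceding $\tilde L_k$. Then $\|\bar L_k-L(t_k)\|_4\le C\Delta^{1/4}$. Define

$$
\bar f_k=f(\bar L_k,y_k)+\nabla_xf(\bar L_k,y_k)(\tilde L_k-\bar L_k),\qquad
O_k=\tilde L_k-L(0)-\Delta\sum_{0\le l<k}\bar f_l.
$$

The correction uses only earlier visits. Replacing $\tilde L_k$ by $O_k$ therefore leaves every $\mathcal G_i$ unchanged. Moreover,

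$$
O_k=U(t_k)+\tau\xi_k+\rho_k,\qquad\rho_k=\int_0^{t_k}f(L(s),N^Y_s)\,ds-\Delta\sum_{0\le l<k}\bar f_l.
$$

The remainder $\rho_k$ has three parts, each of $L^2$ norm $O(\sqrt\Delta)$.

- The first is the Riemann sum error. For $s\in[t_l,t_{l+1}]$, we have $\|f(L(s),N^Y_s)-f(L(t_l),y_l)\|_2\le C\sqrt\Delta$. This follows from Lipschitz continuity, linear growth and the independence of the Poisson increment from $L(t_l)$.
- The second consists of Taylor remainders, and is bounded by $C\Delta\sum_l|\bar L_l-L(t_l)|^2$.
- The third is $-\tau\Delta\sum_{l<k}\nabla_xf(\bar L_l,y_l)\xi_l$, a sum of martingale differences.

Let $R'$ give $(B,N^D,N^Y)$ the same law as $R$, but make the $O_k$ conditionally independent with laws $N(U(t_k),\tau^2I)$. Under $R$, given the paths and the earlier observations, $O_k$ has this law shifted by $\rho_k$. The chain rule for relative entropy gives

$$
\mathrm{KL}(R\,\|\,R')=\frac1{2\tau^2}\sum_kE|\rho_k|^2\le C_1,\tag{13}
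$$

uniformly in $\Delta$.

### D.2. Each source is revealed by its own covariate

We use the Donsker–Varadhan inequality $E_PX\le\mathrm{KL}(P\|P')+\log E_{P'}e^X$.

Fix a source $\beta=B_j$. Let $\epsilon_k$ be the standardized innovations of the Gaussian sequence $(O_{k,j})_k$ under $R'$. We regard them as fixed linear functions of that sequence. There are constants $g_k$ such that

$$
S(t):=E_{R'}[\beta(t)\mid O_{k,j},\,t_k\le t]=\sum_{t_k\le t}g_k\epsilon_k.
$$

Under $R'$, the error $\beta(t)-S(t)$ is centered normal. Its variance $v_n(t)$ tends to zero, by Lemma 1 for the model with $f=0$. Hence $\sum_{t_k\le t}g_k^2\to t$.

Apply the Donsker–Varadhan inequality to $(\beta(t)-S(t))^2/(4v_n(t))$ and use (13). This gives

$$
E_R(\beta(t)-S(t))^2\le4v_n(t)\,(C_1+\log\sqrt2)\to0.\tag{14}
$$

Let $d_k$ be the $R$-conditional mean of $\epsilon_k$ given the data just before $O_{k,j}$. Under $R'$, the conditional law of $\epsilon_k$ given these data is standard normal. The same inequality, applied conditionally to $d_k\epsilon_k$, bounds $d_k^2$ by twice the conditional relative entropy of this step. By the chain rule and (13),

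$$
E_R\sum_kd_k^2\le2C_1.\tag{15}
$$

Consider the $(\mathcal G_i)$-martingale $V=\hat\beta-\sum_kg_k(\epsilon_k-d_k)$ under $R$, where each term of the sum is added at the step that records $O_{k,j}$. We have

$$
V(t)=\{\hat\beta(t)-S(t)\}+\sum_{t_k\le t}g_kd_k.
$$

The term in braces tends to zero in $L^2$, by Lemma 1 and (14).

Divide $[0,T]$ into periods $(u,v]$ of length $b$. Orthogonality of the increments of $V$, Cauchy–Schwarz and (15) give

$$
\limsup_nEV(T)^2\le2\limsup_n\sum_u\Big(\sum_{u<t_k\le v}g_k^2\Big)\,E\sum_{u<t_k\le v}d_k^2\le4C_1b.
$$

Since $b$ is arbitrary, $E\langle V\rangle(T)\to0$.

At every step that does not record covariate $j$, we have $\delta\hat\beta_i=\delta V_i$. These steps therefore make a vanishing contribution to the bracket of $\hat B_j$. This holds for every source, so Lemma 2 and Cauchy–Schwarz give $\Gamma_n(t)\to t\Pi$ in $L^1$. Theorem 1(b) completes the proof. ∎
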